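# Lifelong Optimization with a Single Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lifelong optimization problem of Wu, Wang and Lu (2019), in which successive tasks share one of $G$ representations and each task needs its own choice among $H$ predictors. Their central result is an efficient algorithm with regret $\mathcal O(\sqrt{T\log G}+\sqrt{KT\log H})$ over $K$ tasks of total length $T$. We give a short, self-contained proof of this result. The algorithm keeps one table of $GH$ numbers, and the analysis is one induction. It has no subroutine learners and no learning rate to tune. It works against an adaptive adversary, without knowing $T$, $K$ or the task lengths.

## 1 Introduction

A learner facing many related tasks should pay only once for what the tasks have in common. Alquier et al. (2017) studied this principle in a fully online model, where tasks share a representation and the learner revises its choice of representation between tasks. Wu et al. (2019) let the choice be revised at every step. For finite classes, they obtained an efficient algorithm with regret

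$$\mathcal O\big(\sqrt{T\log G}+\sqrt{KT\log H}\big), \tag{1}$$

together with a matching lower bound (their Corollary 3.2 and Theorem 3.4). The point of (1) is that the number of tasks does not multiply $\log G$. Wu et al. (2021) later extended the model to growing sets of experts.

We know of two routes to (1), both based on the multiplicative update (MU) algorithm (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). The first is the one described in the main text of Wu et al. (2019). It runs one copy of MU for each representation and another copy above them, and combines their regrets by a reduction (their Theorem 3.1). Most of the work then lies in the regret theorem for MU. When the lengths are unknown, that theorem requires restarts or a changing learning rate (Cesa-Bianchi and Lugosi, 2006; Bubeck, 2011).

The second route runs MU over all $GH^K$ offline strategies, as in work on tracking experts (Herbster and Warmuth, 1998; Vovk, 1999). Besides the regret theorem for MU, it needs a proof that this large mixture can be computed efficiently, and its tuning depends on both $T$ and $K$. Wu et al. (2019) use this route for bandit feedback.

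In this work, we prove (1) directly. We keep a table $R(g,h)$ of upper bounds on the regret, and we show that after any iteration $t$ in task $k$,

$$\sum_{g,h}\exp\Big(\frac{R(g,h)^2}{4t}\Big)\le \sqrt e\,GH^k .$$

A new task multiplies the left side by at most $H$. An iteration at worst averages it with the constant $\sqrt e\,GH$. The regret bound is then read off a single term of the sum.

Several ingredients come from earlier work. Potentials of this shape were introduced with NormalHedge (Chaudhuri et al., 2009). The closest work is NormalHedge.DT (Luo and Schapire, 2014), whose weights we use. Their analysis lets the average potential grow by $\mathcal O(1/t)$ per iteration, which leaves an extra $\sqrt{T\log\log T}$ in the regret and so would not give (1). Other methods avoid that term for a single task (Chernov and Vovk, 2010; Orabona and Pál, 2016; Harvey et al., 2022). We also use the chord bound of Hoeffding (1963), Blackwell's condition for cancelling linear terms (see Cesa-Bianchi and Lugosi, 2006, Section 2.1), the truncation at zero of regret matching$^+$ (Tammelin, 2014), and the maximization step of Viterbi (1967).

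Our contribution consists of two observations. The one-step bound for this potential can be written as an average, so that no error terms accumulate. Moreover, taking row maxima at a change of task is enough to compete with all $GH^K$ strategies.

## 2 Preliminaries

Let $\mathcal G$ be a set of $G$ representations and $\mathcal H$ a set of $H$ predictors. The iterations $1,\dots,T$ are divided into $K$ consecutive tasks of lengths $T_1,\dots,T_K\ge1$. We write $k(t)$ for the task containing iteration $t$. As in Wu et al. (2019), the learner is told when a task begins. It is not told $K$ or any of the lengths.

In iteration $t$, the learner draws a pair $(g_t,h_t)$ from a distribution $p_t$ on $\mathcal G\times\mathcal H$. It then sees a function $\ell_t:\mathcal G\times\mathcal H\to[0,1]$ and pays $\ell_t(g_t,h_t)$. The adversary may choose $\ell_t$ using the whole past, but without seeing the current draw. The regret is

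$$\mathbb E\Big[\sum_{t=1}^T\ell_t(g_t,h_t)-\min_{g^*,h_1^*,\dots,h_K^*}\ \sum_{t=1}^T\ell_t(g^*,h^*_{k(t)})\Big]. \tag{2}$$

We denote the learner's mean loss and its instantaneous regret by

$$m_t=\sum_{g,h}p_t(g,h)\,\ell_t(g,h),\qquad r_t(g,h)=m_t-\ell_t(g,h).$$

By these definitions,

$$|r_t(g,h)|\le1\qquad\text{and}\qquad\sum_{g,h}p_t(g,h)\,r_t(g,h)=0. \tag{3}$$

Logarithms are natural. As is usual for MU, arithmetic operations and exponentials have unit cost. All proofs are in Appendix A.

## 3 Full-Information Adversarial Setting

We would like to keep the regret against every offline strategy small, but there are too many strategies to list. However, two strategies that use the same pair $(g,h)$ in the current task have the same possible continuations. Of the two, only the one against which we have more regret matters. This suggests storing one number for each pair.

Subsection 3.1 obtains (1) from this idea. Subsection 3.2 records the general reduction of Wu et al. (2019), which our proof of (1) does not use.

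### 3.1 Finite representations and finite predictors

For $x\ge0$, define the nonnegative weight

$$w_t(x)=\exp\Big(\frac{x^2+1}{4t}\Big)\sinh\Big(\frac{x}{2t}\Big).$$

**Algorithm.** Start with $R(g,h)=0$ for all $g$ and $h$. In iteration $t$, do the following.

1. If a task begins, replace every entry by the maximum of its row: $R(g,h)\leftarrow\max_{h'}R(g,h')$.
2. Play $(g,h)$ with probability $p_t(g,h)$ proportional to $w_t(R(g,h))$. If all weights are zero, play uniformly.
3. After seeing $\ell_t$, set $R(g,h)\leftarrow\max\{0,\ R(g,h)+r_t(g,h)\}$ for all $g$ and $h$.

Step 1 forgets which predictors were good, but remembers how good each representation was.

The only calculation we need is the following inequality, proved in Appendix A.1.

**Lemma 3.1.** *Let $t\ge1$ and $a=1/(2t)$. If $x,y\ge0$ satisfy $x^2=4(t-1)y$, and $|r|\le1$, then*

$$\exp\Big(\frac{(x+r)^2}{4t}\Big)\le(1-a)\,e^y+a\sqrt e+r\,w_t(x).$$

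Here $e^y$ is the potential of an entry before the iteration, and the left side bounds its potential afterwards. The last term vanishes when summed over the table. This gives our main bound, proved in Appendix A.2.

**Theorem 3.2.** *For every sequence of loss functions, every $g^*\in\mathcal G$ and all $h_1^*,\dots,h_K^*\in\mathcal H$, the algorithm satisfies*

$$\sum_{t=1}^T\big(m_t-\ell_t(g^*,h^*_{k(t)})\big)\le2\sqrt{T\big(\log G+K\log H+\tfrac12\big)}.$$

Taking expectations recovers the result of Wu et al. (2019), as we check in Appendix A.3.

**Corollary 3.3.** *For finite $G$ and $H$ and arbitrary loss functions, the regret (2) of the algorithm is at most $3\sqrt{T\log G}+3\sqrt{KT\log H}$. The algorithm uses $\mathcal O(GH)$ space and $\mathcal O(GH)$ time per iteration.*

**Remark.** To compare proofs fairly, one must write out the theorems they cite. For unknown lengths, the usual two-level proof has six parts:

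1. a one-step exponential inequality for MU;
2. a comparison of potentials at consecutive learning rates;
3. a telescoping sum;
4. a choice of rates and an estimate of $\sum_t t^{-1/2}$;
5. the reduction combining $G+1$ learners;
6. the Cauchy–Schwarz inequality over task lengths.

Lemma 3.1 takes the place of the first two parts, and our induction takes the place of the third. The fifth shrinks to two facts about a row of nonnegative numbers: its maximum is at least each entry and at most the sum. The fourth and sixth have no counterpart, since there are no error terms to add up or balance. We lose a constant factor in the regret compared with well-tuned MU, which does not affect (1).

### 3.2 General subroutines

Wu et al. (2019) also state a reduction for arbitrary subroutines, in which $\mathcal H$ may be infinite. Its proof is a single identity, which we do not claim to shorten. We include it so that this form of their result is covered as well.

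A subroutine maps past loss functions to a distribution over its actions. It has regret bound $\mathrm{reg}(n)$ if, on any $n$ loss functions from its admissible class, its total mean loss exceeds the total loss of any fixed action by at most $\mathrm{reg}(n)$.

**Algorithm** (Wu et al., 2019). For each $g$, run a copy of a subroutine $\mathtt{alg}_H$ on the losses $\ell_t(g,\cdot)$, restarting it with each task. Let $\hat\ell_t(g)$ be the mean loss of this copy in iteration $t$. Run a subroutine $\mathtt{alg}_G$ on the losses $\hat\ell_t$, without restarts. Draw $g_t$ from $\mathtt{alg}_G$, and then draw $h_t$ from the copy belonging to $g_t$.

**Proposition 3.4** (Wu et al., 2019, Theorem 3.1). *If the subroutines have regret bounds $\mathrm{reg}_G$ and $\mathrm{reg}_H$ on the losses they receive, then the regret (2) is at most $\mathrm{reg}_G(T)+\sum_{k=1}^K\mathrm{reg}_H(T_k)$.*

The proof is in Appendix A.4. With $N$ representations and a single predictor, our algorithm is itself a subroutine for $N$ actions, with $\mathrm{reg}(n)=3\sqrt{n\log N}$. Using it at both levels gives regret at most $3\sqrt{T\log G}+3\sum_k\sqrt{T_k\log H}$. Thus this refinement of (1) for tasks of unequal length also follows without any outside regret theorem.

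## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

On $[-1,1]$, the convex function $r\mapsto e^{ur}$ lies below its chord. Hence

$$e^{ur}\le\cosh u+r\sinh u\le e^{u^2/2}+r\sinh u,$$

where the second inequality compares power series, using $(2j)!\ge2^jj!$. Taking $u=ax$ and using $r^2\le1$, we get

$$e^{a(x+r)^2/2}\le e^{a(x^2+1)/2}\,e^{axr}\le\exp\Big(\frac a2+(1+a)\frac{ax^2}{2}\Big)+r\,w_t(x).$$

Now $ax^2/2=(1-2a)y$ and $(1+a)(1-2a)\le1-a$. The last exponential is therefore at most $\exp\big(a\cdot\frac12+(1-a)y\big)$. By convexity, this is at most $a\sqrt e+(1-a)e^y$. ∎

### A.2 Proof of Theorem 3.2

Let $R_t$ be the table at the end of iteration $t$. We show by induction on $t\ge1$ that

$$\Phi_t:=\sum_{g,h}\exp\Big(\frac{R_t(g,h)^2}{4t}\Big)\le\sqrt e\,GH^{k(t)}. \tag{4}$$

Let $x$ be the table after Step 1 of iteration $t$. For $t>1$, put $y=x^2/(4(t-1))$ entrywise. For $t=1$ we have $x=0$, and we put $y=0$. Then

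$$\sum_{g,h}e^{y(g,h)}\le\sqrt e\,GH^{k(t)}. \tag{5}$$

Indeed, the sum equals $GH$ if $t=1$, and it equals $\Phi_{t-1}$ if the previous task continues. If a new task begins at $t>1$, each row contributes $H$ copies of its largest term, so the sum is at most $H\Phi_{t-1}$.

Apply Lemma 3.1 to each entry, noting that $R_t^2\le(x+r_t)^2$, and sum over the table. The weights $w_t(x(g,h))$ are a common multiple, possibly zero, of the probabilities $p_t(g,h)$. The terms linear in $r_t$ thus cancel by (3). With (5), this gives

$$\Phi_t\le(1-a)\sqrt e\,GH^{k(t)}+a\sqrt e\,GH\le\sqrt e\,GH^{k(t)},$$

which proves (4).

Now follow the entry $(g^*,h^*_{k(t)})$ used by the offline strategy. Its value starts at zero, and Step 3 adds at least $r_t(g^*,h^*_{k(t)})$ to it. When the task changes, the strategy moves within row $g^*$, and Step 1 makes its new entry at least as large as its old one. Therefore

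$$\sum_{t=1}^Tr_t(g^*,h^*_{k(t)})\le R_T(g^*,h^*_K)\le\sqrt{4T\log\Phi_T}\le2\sqrt{T\big(\log G+K\log H+\tfrac12\big)}.\qquad∎$$

### A.3 Proof of Corollary 3.3

Given the past and $\ell_t$, the pair $(g_t,h_t)$ has distribution $p_t$. Hence $\mathbb E[\ell_t(g_t,h_t)]=\mathbb E[m_t]$. Theorem 3.2 holds on every run, and in particular for the best offline strategy of that run, so its right side bounds (2).

If $G=H=1$, the regret is zero. Otherwise $\log G+K\log H\ge\log2>\frac12$, so the bound is at most

$$\sqrt{8T(\log G+K\log H)}\le3\sqrt{T\log G}+3\sqrt{KT\log H}.$$

Each of the three steps of the algorithm makes a constant number of passes over the table. ∎

### A.4 Proof of Proposition 3.4

By construction, $m_t$ is the mean loss of $\mathtt{alg}_G$ on $\hat\ell_t$. For any offline strategy,

$$\sum_t\big(m_t-\ell_t(g^*,h^*_{k(t)})\big)=\sum_t\big(m_t-\hat\ell_t(g^*)\big)+\sum_{k=1}^K\ \sum_{t:\,k(t)=k}\big(\hat\ell_t(g^*)-\ell_t(g^*,h^*_k)\big).$$

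The first sum on the right is at most $\mathrm{reg}_G(T)$, and the $k$-th inner sum is at most $\mathrm{reg}_H(T_k)$. Taking expectations as in Appendix A.3 completes the proof. ∎
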